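\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CC}{\mathbb C}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}\newcommand{\cX}{\mathcal X}\newcommand{\cI}{\mathcal I}
\newcommand{\ep}{\varepsilon}\newcommand{\ra}{\rightarrow}
\newcommand{\bA}{\bm A}\newcommand{\bD}{\bm D}\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}\newcommand{\bI}{\bm I}\newcommand{\bM}{\bm M}
\newcommand{\bN}{\bm N}\newcommand{\bO}{\bm O}\newcommand{\bP}{\bm P}
\newcommand{\bQ}{\bm Q}\newcommand{\bU}{\bm U}\newcommand{\bV}{\bm V}
\newcommand{\bW}{\bm W}\newcommand{\bX}{\bm X}\newcommand{\bY}{\bm Y}
\newcommand{\bZ}{\bm Z}\newcommand{\bg}{\bm g}\newcommand{\bh}{\bm h}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bx}{\bm x}
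\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
\newcommand{\hX}{\widehat{\bX}}\newcommand{\mo}{m_{\rm opt}}

\begin{document}
\title{A Sharp Threshold for Uniform $\ell_{1,2}$ Recovery of Matrices\\ with Orthogonal Rows from Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many measurements per view the multiple measurement vector (MMV) method, in its convex $\ell_{1,2}$ form, needs to recover every matrix with $n$ rows whose nonzero rows are mutually orthogonal and at most $k$ in number. Borcea and Kocyigit used such matrices to model diverse views in synthetic aperture radar. For complex Gaussian sensing matrices and $k\to\infty$, we prove a sharp threshold at
$\max\{2k-k^2/n,\ k\log n/\log k\}$ measurements. When $n\le k^2$ no sensing matrix does asymptotically better, and for larger $n$ none gains more than a factor $5/2+o(1)$. Thus $O(k)$ measurements suffice when $n$ is polynomial in $k$, whereas a single view requires order $k\log(en/k)$. We also treat correlated rows. If $k\ge2$ and the matrix of normalized rows has squared spectral norm at most $k/r$, the optimal number of measurements is of order $k+k\log(n/k)/\log(er)$. Gaussian matrices attain this order, with error bounds for noisy data.
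\end{abstract}

\section{Introduction}
Many imaging systems observe one sparse scene from several views. The scatterers stay in place while their reflectivity changes, so the unknown is a matrix $\bX$ with one column per view and few nonzero rows. The multiple measurement vector (MMV) method estimates $\bX$ by minimizing the sum of the Euclidean norms of its rows, subject to fitting the data.

In the worst case the extra views bring nothing \cite{BF,LL}, even when $\bX$ has maximal rank \cite{DE}. They are known to help for a random unknown \cite{ER}, and for a fixed unknown measured with a random matrix \cite{OWJ}. In their study of synthetic aperture radar (SAR), Borcea and Kocyigit \cite{BK} single out a deterministic form of diversity. They show that the rows of $\bX$ are nearly orthogonal when the views come from sub-apertures of a long flight path, and that orthogonal rows improve their estimate of the support. They leave exact recovery aside.

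Orthogonality restricts neither the locations nor the strengths of the scatterers. This suggests a question that, to our knowledge, has not been considered: \emph{how many measurements per view does a single sensing matrix need, so that the MMV method recovers all sparse scenes with orthogonal rows?}

We have two aims. The first is to answer this question for $k$ scatterers among $n$ pixels, as $k\to\infty$. We find the sharp threshold for complex Gaussian matrices, for all $n>k$. It is optimal among all matrices when $n\le k^2$, and within a factor $5/2$ of optimal otherwise. In particular, for $\sqrt n\le k\ll n$ the answer is $(2+o(1))k$, without the logarithm that is unavoidable for one view. The second aim is to determine, up to absolute constants, the number of measurements for correlated rows or few views. We find that $r$ effectively independent views divide the term $k\log(n/k)$ by $\log(er)$, and by no more.

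The results are stated in section \ref{sect:theory} and are related to SAR in section \ref{sect:sar}. Section \ref{sect:proofs} contains the proofs, and section \ref{sect:sum} is a summary.

\section{Theory}\label{sect:theory}
Section \ref{sect:prelim} formulates the problem and reviews what is known. The new results are in section \ref{sect:results}.

Matrices and vectors are in bold. For an index set $T$, we let $\bG_T$ consist of the columns $\bg_j$ of $\bG$ with $j\in T$, and $\bX_{T\ra}$ of the rows $\bx_{j\ra}$ of $\bX$ with $j\in T$. The adjoint is denoted by $\star$ and the pseudoinverse by $\dagger$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\bX\|_{1,2}=\sum_j\|\bx_{j\ra}\|_2$. Logarithms are natural.

\subsection{Preliminaries}\label{sect:prelim}
Let $\bG\in\CC^{m\times n}$ be the sensing matrix and $\bX\in\CC^{n\times N_v}$ the unknown, with row support $\cS$. There are $m$ measurements for each of the $N_v$ views. We say that $\bG$ \emph{recovers} $\bX$ if $\bX$ is the only solution of
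\begin{equation}\label{eq:P}
\text{minimize }\|\bZ\|_{1,2}\quad\text{subject to }\ \bG\bZ=\bG\bX .
\end{equation}
It recovers a class of matrices if it recovers each member. We call $\bG$ \emph{Gaussian} if its entries are independent, circular complex Gaussian, with variance $1/m$.

Let $\hX$ be the result of scaling the nonzero rows of $\bX$ to unit norm. For integers $1\le r\le k<n$ and $N_v\ge r$, define
\begin{equation}\label{eq:class}
\cX(k,r)=\big\{\bX\in\CC^{n\times N_v}:\ |\cS|\le k,\ \ \|\hX\|^2\le k/r\big\}.
\end{equation}
When $|\cS|=k$, the second condition says that the stable rank $\|\hX\|_F^2/\|\hX\|^2$ is at least $r$. The class $\cX(k,1)$ contains all the matrices with at most $k$ nonzero rows. The class $\cX(k,k)$ consists of those whose rows are orthogonal, because a Gram matrix with unit diagonal and norm one is the identity. We denote by $\mo(n,k,r)$ the least $m$ for which some $\bG\in\CC^{m\times n}$ recovers $\cX(k,r)$. Our bounds hold for every $N_v\ge r$, so we omit $N_v$ from the notation.

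Recovery of $\cX(k,1)$ is equivalent to the null space property for one view \cite{LL}, and requires order $k\log(en/k)$ measurements when $k\ge2$ \cite{FPRU}. Davies and Eldar \cite[Theorem 4]{DE} show that prescribing the rank of $\bX$ does not relax this property. Their examples are small perturbations of rank one matrices, so they say nothing about $\cX(k,r)$ for $r>1$. Other algorithms can exploit rank. For instance, MUSIC needs only $k+1$ noiseless measurements when the rank is $k$ \cite{DE}, and there are rank aware nonconvex penalties \cite{PPT}. Our subject is the convex problem \eqref{eq:P}.

The closest positive result is that of Obozinski, Wainwright and Jordan \cite{OWJ}. For a standard real Gaussian design, their sparsity-overlap function is $\|\hX\|^2$, and they locate the threshold for noisy support recovery by the group Lasso at $2\|\hX\|^2\log(n-k)$ measurements. There $\bX$ is fixed before $\bG$ is drawn. The uniform guarantees of \cite{ADR} assume that each row lies in a subspace known to the algorithm, which is not the case here.

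The analysis in \cite{BK} is based on a multiple view interaction coefficient $\cI_{N_v}$. For orthogonal rows and unit columns, \cite[Proposition 2.3]{BK} gives $\cI_{N_v}\le\sqrt{k-1}\max_{j\ne q}|\bg_j^\star\bg_q|$. A small coefficient does not imply exact recovery. Indeed, let $\bG$ be the concatenation of the identity and the unitary Fourier matrix of order $p^2$, and let $k=2p$. Then $\cI_{N_v}\le\sqrt{2/p}$ on all of $\cX(k,k)$. But the Dirac comb \cite{DS} gives a null vector with $k$ nonzero entries, so $\cX(k,k)$ is not recovered, by Lemma \ref{lem:nec} below. Our question therefore needs a different approach.

\subsection{Recovery theory}\label{sect:results}
We give first the bounds that no sensing matrix can beat, then the threshold for orthogonal rows, and finally the extension to correlated rows and noisy data.

\subsubsection{Bounds for arbitrary sensing matrices}
The following theorem is proved in section \ref{sect:pf1}.

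\begin{theorem}\label{thm:1}
Let $\bG\in\CC^{m\times n}$ be arbitrary and $2\le k<n$.

(i) If $\bG$ recovers $\cX(k,k)$, then
\begin{equation}\label{eq:low1}
m\ge 2k-1-k(k-1)/n .
\end{equation}

(ii) If $\bG$ recovers $\cX(k,r)$, then $m\ge k$ and, for every $\eta\in(0,1)$,
\begin{equation}\label{eq:low2}
2m\log\big(1+\sqrt r/\eta\big)\ge\lfloor k/2\rfloor\big[(1-\eta)\log(n/k)-\log2\big].
\end{equation}
\end{theorem}

Part (i) comes from averaging dual certificates over all supports. Part (ii) uses the packing argument of \cite{DIPW,FPRU}, once we show that recovery of $\cX(k,r)$ forces a null space property with the large constant $\sqrt r$.

\subsubsection{The threshold for orthogonal rows}
Define
\begin{equation}\label{eq:mc}
m_c(n,k)=\max\Big\{2k-\frac{k^2}{n},\ \frac{k\log n}{\log k}\Big\}.
\end{equation}
Our main result is proved in sections \ref{sect:pf2} and \ref{sect:pf3}.

\begin{theorem}\label{thm:2}
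Fix $\delta\in(0,1)$ and let $\bG\in\CC^{m\times n}$ be Gaussian. The following hold as $k\to\infty$, uniformly in $n>k$, $N_v\ge k$ and $m$.

(i) If $m\ge(1+\delta)m_c(n,k)$, the probability that $\bG$ recovers $\cX(k,k)$ tends to one.

(ii) If $m\le(1-\delta)m_c(n,k)$, this probability tends to zero.
\end{theorem}

Combining the two theorems, we obtain in section \ref{sect:pf4} the answer for the best sensing matrix.

\begin{corollary}\label{cor:1}
As $k\to\infty$, uniformly in $n$,
\begin{align*}
\mo(n,k,k)&=(1+o(1))\,(2k-k^2/n)&&\text{if }k<n\le k^2,\\
\tfrac25-o(1)\le\frac{\mo(n,k,k)}{k\log n/\log k}&\le1+o(1)&&\text{if }n>k^2 .
\end{align*}
\end{corollary}

For example, if $k=n^\alpha$ with fixed $\alpha\in(0,1)$, the Gaussian threshold is asymptotic to $k\max\{2,1/\alpha\}$. With so few measurements, no matrix recovers all $k$-sparse vectors by $\ell_1$ minimization.

The two terms in \eqref{eq:mc} have different origins. The first is due to the bulk of the singular values of the submatrices $\bG_\cS$. The same curve arises as the long block limit of the phase transition for one fixed block sparse vector \cite{DJM,St}. Here, for $n\le k^2$, it holds for all the unknowns at once and cannot be improved by the choice of $\bG$. The second term is due to the worst supports. The proof shows that orthogonal rows tolerate a few singular values of $\bG_\cS$ almost as small as $k^{-1/2}$, and $k\log n/\log k$ is the value of $m$ below which smaller ones appear.

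\subsubsection{Correlated rows and noise}
Orthogonality of $k$ rows requires $k$ views. The next theorem, proved in section \ref{sect:pf5}, needs only $r$ views and is not asymptotic. It also covers data $\bD=\bG\bX+\bW$ with $\|\bW\|_F\le\ep$. For these we let $\bX^\ep$ be any minimizer of $\|\bZ\|_{1,2}$ subject to $\|\bG\bZ-\bD\|_F\le\ep$.

\begin{theorem}\label{thm:3}
Let $2\le k<n$, $1\le r\le k$ and $C_0=10^5$, and put
\[
m_r=k+\frac{k\log(n/k)}{\log(er)} .
\]
Then $m_r/25\le\mo(n,k,r)\le\lceil C_0m_r\rceil$. Moreover, let $\bG$ be Gaussian with $C_0m_r\le m\le n$. With probability at least $1-4(en/k)^{-k}$ it recovers $\cX(k,r)$, and for all $\bX\in\cX(k,r)$, $\ep\ge0$ and $\|\bW\|_F\le\ep$,
\begin{equation}\label{eq:noise}
\|\bX^\ep_{\cS^c\ra}\|_{1,2}\le56\sqrt k\,\ep,\qquad\|\bX^\ep-\bX\|_F\le C\,r^{1/4}\ep,
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

We did not optimize the constants or the exponent $1/4$. The case $r=1$ is the classical one. For a fixed unknown, the threshold in \cite{OWJ} decreases like $1/r$, so uniformity turns a gain of $r$ into a gain of $\log(er)$. Still, order $k$ measurements suffice once $r$ is a fixed positive power of $n/k$.

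The first bound in \eqref{eq:noise} is a counterpart of the support estimate in \cite[Theorem 2.1]{BK}. That estimate applies to general $\bG$, and has one term proportional to $\cI_{N_v}\|\bX^\ep\|_{1,2}$ and one proportional to $k\ep$. In our Gaussian setting the former is absent and the latter becomes $\sqrt k\,\ep$.

\section{SAR imaging with compressed data}\label{sect:sar}
In the model of \cite[section 3]{BK}, each view is a sub-aperture with $N$ equally spaced antenna positions, and the sensing matrix $\bG_0\in\CC^{N\times n}$ for one range bin is a Fourier matrix. If $n\le N$ pixels are spaced in cross-range by the first zero of the correlation of its columns, these columns are orthonormal. Suppose that the platform keeps only $m$ linear combinations of the $N$ returns, with the same weights $\bm\Phi\in\CC^{m\times N}$ for all the views. If $\bm\Phi$ is Gaussian, so is $\bG=\bm\Phi\bG_0$, and Theorems \ref{thm:2} and \ref{thm:3} apply.

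For reflectivities that vary slowly with direction, \cite[Proposition 3.1]{BK} shows that the correlation of two rows decays like the inverse of the cross-range offset. Consider a scene with $k$ scatterers, and assume that rows $q$ and $l$ have correlation at most $K/|q-l|$ in modulus, with one constant $K$. Gershgorin's theorem gives $\|\hX\|^2\le1+2K\log(ek)$. For fixed $K$ and large $k$, the scene is thus in $\cX(k,r)$ with $r$ of order $k/\log k$. By Theorem \ref{thm:3}, one choice of $O(k\log n/\log k)$ combinations recovers all such scenes.

Theorem \ref{thm:1} holds for any mesh and any placement of the antenna. Our sufficient conditions use the Gaussian weights, and we do not claim them for subsampled Fourier matrices or finer meshes.

\section{Proofs}\label{sect:proofs}
Section \ref{sect:lemmas} gives one necessary and one sufficient condition for recovery, and section \ref{sect:rm} collects the estimates on random matrices. The results are then proved in the order in which they were stated.

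\subsection{Two basic lemmas}\label{sect:lemmas}
\begin{lemma}\label{lem:nec}
If $\bG$ recovers $\cX(k,r)$, then $\|\bh_\cS\|_1\le\sqrt r\,\|\bh_{\cS^c}\|_1$ for all $\bh\in\ker\bG$ and all sets $\cS$ with $|\cS|=k$.
\end{lemma}
\begin{proof}
Write $\cS=\{j_0,\dots,j_{k-1}\}$ and $h_{j_a}=|h_{j_a}|e^{i\phi_a}$. Let $\bX$ have the entries $r^{-1/2}e^{i\phi_a}e^{2\pi ia(v-1)/k}$ in row $j_a$ and column $v\le r$, and zeros elsewhere. Its nonzero rows have unit norm, and its nonzero columns are orthogonal with squared norm $k/r$. Hence $\bX\in\cX(k,r)$. Let $\bH$ have first column $\bh$ and the other columns zero. The right derivative of $\|\bX-s\bH\|_{1,2}$ at $s=0$ is $\|\bh_{\cS^c}\|_1-r^{-1/2}\|\bh_\cS\|_1$. It is nonnegative because $\bX$ solves \eqref{eq:P}.
\end{proof}

The second lemma uses the decomposition in blocks of Cand\`es, Romberg and Tao \cite{CRT}, but requires no restricted isometry.

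\begin{lemma}\label{lem:suf}
Let $b\ge1$, $t=k+b$, $t+b\le n$ and $\theta<1$. Call $\bU\in\CC^{t\times N_v}$ admissible if $\|\bU\|_F^2\le k$ and $\|\bU\|^2\le k/r$. Suppose that for all disjoint sets $T,B$ with $|T|=t$ and $|B|=b$, the matrix $\bG_T$ is injective and
\begin{equation}\label{eq:crit}
\|(\bG_T^\dagger\bG_B)^\star\bU\|_F\le\theta\sqrt b\quad\text{for all admissible }\bU .
\end{equation}
Let $\kappa$ be the maximum of $\|(\bG_T^\dagger)^\star\bU\|_F$ over these $T$ and $\bU$. If $\bX\in\cX(k,r)$ and $\|\bX+\bH\|_{1,2}\le\|\bX\|_{1,2}$, then
\begin{align}
\|\bH_{\cS^c\ra}\|_{1,2}&\le\frac{\kappa}{1-\theta}\|\bG\bH\|_F,\label{eq:suf1}\\
\|\bH\|_F&\le\max_T\|\bG_T^\dagger\|\,\|\bG\bH\|_F+\Big(1+\max_{T,B}\|\bG_T^\dagger\bG_B\|\Big)\frac{\|\bH_{\cS^c\ra}\|_{1,2}}{\sqrt b}.\label{eq:suf2}
\end{align}
In particular, $\bG$ recovers $\cX(k,r)$.
\end{lemma}
\begin{proof}
By convexity, $\|\bX+\bH\|_{1,2}\ge\|\bX\|_{1,2}+\operatorname{Re}\operatorname{tr}(\hX^\star\bH)+\|\bH_{\cS^c\ra}\|_{1,2}$, so
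\begin{equation}\label{eq:cone}
\|\bH_{\cS^c\ra}\|_{1,2}\le|\operatorname{tr}(\hX^\star\bH)|.
\end{equation}
Choose $\cS'\supset\cS$ with $|\cS'|=k$. Order the other indexes by decreasing norm of the rows of $\bH$, and cut them in consecutive blocks $B_0,B_1,\dots$ of size $b$, the last one possibly smaller. Then $\|\bH_{B_j\ra}\|_F\le\|\bH_{B_{j-1}\ra}\|_{1,2}/\sqrt b$ for $j\ge1$, and therefore
\begin{equation}\label{eq:shell}
\sum_{j\ge1}\|\bH_{B_j\ra}\|_F\le\|\bH_{\cS^c\ra}\|_{1,2}/\sqrt b .
\end{equation}
With $T=\cS'\cup B_0$ we have the identity
\begin{equation}\label{eq:id}
\bH_{T\ra}=\bG_T^\dagger\bG\bH-\sum_{j\ge1}\bG_T^\dagger\bG_{B_j}\bH_{B_j\ra}.
\end{equation}
Each $B_j$ with $j\ge1$ lies in a set of size $b$ disjoint from $T$. Taking the inner product of \eqref{eq:id} with the admissible matrix $\hX_{T\ra}$, and using \eqref{eq:crit} and \eqref{eq:shell}, we get
\[
|\operatorname{tr}(\hX^\star\bH)|\le\kappa\|\bG\bH\|_F+\theta\|\bH_{\cS^c\ra}\|_{1,2}.
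\]
This and \eqref{eq:cone} give \eqref{eq:suf1}. The bound \eqref{eq:suf2} follows from \eqref{eq:shell}, \eqref{eq:id} and the triangle inequality. If $\bG\bH=0$, the two bounds give $\bH=0$.
\end{proof}

\subsection{Estimates on random matrices}\label{sect:rm}
We call a matrix \emph{standard} if its entries are independent, circular complex Gaussian, with variance one. We use three known facts, in which $F$ is real valued and $\Lambda$-Lipschitz for the Frobenius norm, and $x>0$. For a standard $p\times q$ matrix $\bY$,
\begin{equation}\label{eq:gauss}
\PP\{F(\bY)>\EE F+\Lambda x\}\le e^{-x^2},\qquad\EE\|\bY\|\le\sqrt{2p}+\sqrt{2q}.
\end{equation}
These follow from the real case \cite{DSz} by separating real and imaginary parts. For a Haar distributed unitary matrix $\bO$ of order $p$, and an absolute constant $C_1$,
\begin{equation}\label{eq:haar}
\PP\{F(\bO)>\EE F+C_1\Lambda x/\sqrt p\}\le e^{-x^2},
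\end{equation}
see \cite{MM}. The next lemma says that it is much less likely to have several small singular values than to have one. Bounds of this type for $\ell=1$ go back to Edelman \cite{Ed}.

\begin{lemma}\label{lem:small}
Let $\sigma_1\le\dots\le\sigma_t$ be the singular values of a standard $m\times t$ matrix, with $t<m$. For $0<u\le1$ and $1\le\ell\le t$,
\[
\PP\{\sigma_\ell^2\le um\}\le\big(6^mu^{m-t}\big)^\ell .
\]
\end{lemma}
\begin{proof}
Let $d=m-t$. The $\sigma_j^2$ form the Laguerre unitary ensemble \cite{Fo}. This is a determinantal process with a positive semidefinite kernel, whose diagonal is
\[
K(y,y)=y^de^{-y}\sum_{j=0}^{t-1}\frac{j!}{(j+d)!}\big[L_j^{(d)}(y)\big]^2,\qquad y\ge0 .
\]
The Laguerre polynomials satisfy $|L_j^{(d)}(y)|\le\binom{j+d}{j}e^{y/2}$ \cite[18.14.8]{DLMF}. Hence $K(y,y)\le\binom m{d+1}y^d/d!$, and
\[
\int_0^{um}K(y,y)\,dy\le\binom m{d+1}\frac{(um)^{d+1}}{(d+1)!}\le2^me^mu^{d+1}\le6^mu^d .
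\]
By Hadamard's inequality, the $\ell$-point correlation function is at most $\prod_{j\le\ell}K(y_j,y_j)$. The expected number of $\ell$-tuples of distinct points in $[0,um]$ is therefore at most $(6^mu^d)^\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}\label{sect:pf1}
Recovery depends only on $\ker\bG$. Replacing $m$ by the rank of $\bG$, we may assume that $\bG\bG^\star=\bI$.

(i) Let $|\cS|=k$, and take $\bX$ supported in $\cS$ with $\bX_{\cS\ra}=(\bI\ \ \bm0)$. Since $\bX$ solves \eqref{eq:P}, some subgradient of $\|\cdot\|_{1,2}$ at $\bX$ has the form $\bG^\star\bV$. That is, $\bG_\cS^\star\bV=(\bI\ \ \bm0)$ and $\|\bg_j^\star\bV\|_2\le1$ for all $j$. In particular, any $k$ columns of $\bG$ are independent, and
\[
\|\bV\|_F^2=\|\bG^\star\bV\|_F^2\le n .
\]
Let $\Delta(j,J)$ be the distance from $\bg_j$ to the range of $\bG_J$. The column $\bv$ of $\bV$ associated with $j\in\cS$ is orthogonal to the range of $\bG_{\cS\setminus\{j\}}$ and satisfies $\bg_j^\star\bv=1$. Its norm is thus at least $1/\Delta(j,\cS\setminus\{j\})$, and
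\begin{equation}\label{eq:dist}
\sum_{j\in\cS}\Delta(j,\cS\setminus\{j\})^{-2}\le n .
\end{equation}
On the other hand, let $|J|=k-1$ and let $\bm\Pi$ project on the orthogonal complement of the range of $\bG_J$. Then
\[
\sum_{j\notin J}\Delta(j,J)^2=\operatorname{tr}(\bm\Pi\bG\bG^\star)=m-k+1 .
\]
Average over all pairs $(j,J)$ with $|J|=k-1$ and $j\notin J$. By \eqref{eq:dist} and Jensen's inequality, $n/k\ge(n-k+1)/(m-k+1)$, which is \eqref{eq:low1}.

(ii) By Lemma \ref{lem:nec}, no nonzero null vector is $k$-sparse, so $m\ge k$. Equip $\CC^m$ with the norm $\|\by\|_{\bG}=\min\{\|\bz\|_1:\bG\bz=\by\}$. If $\bx$ is supported in a set $\cS$ of size $k$ and $\bh\in\ker\bG$, the same lemma gives
\[
\|\bx+\bh\|_1\ge\|\bx_\cS+\bh_\cS\|_1+r^{-1/2}\|\bh_\cS\|_1\ge r^{-1/2}\|\bx\|_1 .
\]
Thus $r^{-1/2}\|\bx\|_1\le\|\bG\bx\|_{\bG}\le\|\bx\|_1$ for all $k$-sparse $\bx$.

Let $s=\lfloor k/2\rfloor$ and $q=\lfloor n/s\rfloor\ge n/k$. A Hamming ball of radius $\eta s$ in $\{1,\dots,q\}^s$ has at most $2^sq^{\eta s}$ points. A greedy choice gives at least $2^{-s}q^{(1-\eta)s}$ words at mutual distances larger than $\eta s$. Take $s$ disjoint groups of $q$ indexes, and encode each word by the vector $\bx$ with a single entry $1$ in each group. The points $\bG\bx$ have norm at most $s$ and mutual distances larger than $2\eta s/\sqrt r$, in the norm $\|\cdot\|_{\bG}$. Comparing volumes in real dimension $2m$, their number is at most $(1+\sqrt r/\eta)^{2m}$. This gives \eqref{eq:low2}. \qed

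\subsection{Proof of Theorem \ref{thm:2}(i)}\label{sect:pf2}
If $m\ge n$, then $\bG$ is almost surely injective, so let $m<n$. Throughout, $k$ is large in terms of $\delta$, and the $o(\cdot)$ terms are uniform in $n$ and $m$. Set
\[
b=\lceil k/\log k\rceil,\quad t=k+b,\quad d=m-t,\quad\gamma=\delta/8,\quad L=k\log(en/k),\quad x=\sqrt{m\log k}.
\]
We verify the hypotheses of Lemma \ref{lem:suf}, with $r=k$, for the matrix $\bQ=(\bG\bG^\star)^{-1/2}\bG$, which has the same kernel as $\bG$. Admissible matrices now satisfy $\|\bU\|\le1$, so it suffices to bound $\|\bQ_T^\dagger\bQ_B\|_F$.

\emph{Step 1: Use of the assumption on $m$.} Since $t\le(1+\delta/2)k$, the first term in \eqref{eq:mc} gives
\[
t\le2t-t^2/n\le(1+\delta/2)(2k-k^2/n)\le(1-\delta/4)m .
\]
Hence $d\ge\delta m/4$ and $n-t\ge\delta n/4\ge b$, and all the $\bQ_T$ are almost surely injective. Moreover, $d(n-t)-t(n-m)=n(m-2t+t^2/n)\ge\delta nm/4$, so
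\begin{equation}\label{eq:ratio}
\frac{t(n-m)}{d(n-t)}\le1-\frac\delta4 .
\end{equation}
The second term in \eqref{eq:mc} gives
\[
d\log k\ge(1+\delta)k\log(n/k)+(\delta/2)k\log k\ge(1+\delta)L,
\]
so that $L\le(1-4\gamma)d\log k$. The logarithm of the number of pairs $(T,B)$ is at most $(k+2b)\log(en/k)+b\log(k/b)=(1+o(1))L$. Therefore
\begin{equation}\label{eq:count}
\#\{(T,B)\}\le k^{(1-3\gamma)d}.
\end{equation}

\emph{Step 2: Reduction to standard matrices.} Fix $T$ and $B$. The matrix $\bP=\bQ^\star\bQ$ is the orthogonal projection on a uniformly distributed subspace of dimension $m$. Let
\[
\bN=\bQ_T^\dagger\bQ_{T^c}=\bP_{TT}^{-1}\bP_{TT^c}.
\]
Its law is invariant under right multiplication by unitary matrices of order $n-t$, and $\bP^2=\bP$ gives $\bN\bN^\star=\bP_{TT}^{-1}-\bI$.

Let $\bY$ be a standard $n\times t$ matrix, with first $m$ rows $\bY_1$ and remaining rows $\bY_2$. Since $\bY(\bY^\star\bY)^{-1/2}$ is a uniformly distributed isometry, $\bP_{TT}$ has the law of $(\bY^\star\bY)^{-1/2}\bY_1^\star\bY_1(\bY^\star\bY)^{-1/2}$. The inverse of this matrix is similar to $\bI+(\bY_1^\star\bY_1)^{-1}\bY_2^\star\bY_2$. Consequently, the nonzero singular values of $\bN$ have the same joint law as those of $\bY_2\bY_1^\dagger$.

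\emph{Step 3: The matrix $\bY_1$.} Let $\sigma_1\le\dots\le\sigma_t$ be its singular values. By Lemma \ref{lem:small} and $m\le4d/\delta$, we have
\begin{equation}\label{eq:op}
\|\bY_1^\dagger\|^2\le k^{1-\gamma}/m,
\end{equation}
except with probability at most $6^mk^{-(1-\gamma)d}\le k^{-(1-2\gamma)d}$. Let $u=(6e)^{-4/\delta}$ and $\ell=\lceil\log k\rceil$. Since $6^mu^d\le e^{-m}$, the lemma also gives $\sigma_\ell^2>um$, except with probability at most $k^{-m}$.

Now consider
\[
F(\bY_1)=\Big(\sum_{j=1}^t\max\{\sigma_j,\sqrt{um}\}^{-2}\Big)^{1/2}.
\]
The vector of singular values is a $1$-Lipschitz function of the matrix, so $F$ is $(um)^{-1}$-Lipschitz. Each diagonal entry of $(\bY_1^\star\bY_1)^{-1}$ is the reciprocal of a Gamma variable of shape $d+1$, and has mean $1/d$. Thus $\EE F\le\sqrt{t/d}$. By \eqref{eq:gauss}, $F\le\sqrt{t/d}+u^{-1}\sqrt{\log k/m}$, except with probability at most $k^{-m}$. Off these three exceptional events, and because $t/d\ge k/m$,
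\begin{equation}\label{eq:frob}
\|\bY_1^\dagger\|_F^2\le F^2+\ell k^{1-\gamma}/m\le(1+o(1))\,t/d .
\end{equation}

\emph{Step 4: The matrix $\bY_2$.} Condition on $\bY_1$ satisfying \eqref{eq:op} and \eqref{eq:frob}. By \eqref{eq:gauss}, each of the bounds
\[
\|\bY_2\bY_1^\dagger\|_F\le\sqrt{n-m}\,\|\bY_1^\dagger\|_F+x\|\bY_1^\dagger\|,\qquad\|\bY_2\|\le4\sqrt{n\log k}
\]
fails with probability at most $k^{-m}$. By Step 2, except with probability at most $k^{-(1-2\gamma)d}+4k^{-m}$,
\begin{equation}\label{eq:N}
\|\bN\|_F\le(1+o(1))\sqrt{\frac{t(n-m)}d}+o(\sqrt k),\qquad\|\bN\|\le4\sqrt{\frac{nk^{1-\gamma}\log k}{m}} .
\end{equation}

\emph{Step 5: The columns in $B$.} The matrix $\bQ_T^\dagger\bQ_B=\bN_B$ has the law of $(\bN\bO)_B$, with $\bO$ Haar distributed and independent of $\bN$. Given $\bN$, the function $\bO\mapsto\|(\bN\bO)_B\|_F$ is $\|\bN\|$-Lipschitz and has mean square $b\|\bN\|_F^2/(n-t)$. By \eqref{eq:haar}, it exceeds
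\[
\sqrt{\frac b{n-t}}\,\|\bN\|_F+\frac{C_1x\|\bN\|}{\sqrt{n-t}}
\]
with probability at most $k^{-m}$. Under \eqref{eq:N}, the last term is at most $8C_1\delta^{-1/2}k^{(1-\gamma)/2}\log k=o(\sqrt b)$. Using \eqref{eq:ratio} and $n-t\ge\delta k/4$ in the first term, we conclude that
\[
\|\bQ_T^\dagger\bQ_B\|_F\le\big(\sqrt{1-\delta/4}+o(1)\big)\sqrt b,
\]
except with probability at most $6k^{-(1-2\gamma)d}$. By \eqref{eq:count}, this holds for all pairs $(T,B)$ with probability at least $1-6k^{-\gamma d}$. Lemma \ref{lem:suf} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:2}(ii)}\label{sect:pf3}
By \eqref{eq:low1}, recovery is impossible unless $m\ge2k-k^2/n-1$, so we assume this. For large $k$, the maximum in \eqref{eq:mc} must then be the second term, and
\[
2-\frac kn-\frac1k\le\frac mk\le(1-\delta)\frac{\log n}{\log k}.
\]
The left side is at least $1-1/k$, so $n\ge k^{1+\delta}$. Hence $k/n\to0$, and the same inequality gives
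\begin{equation}\label{eq:regime}
n\ge k^{2+\delta},\qquad k\le m\le\frac{k\log n}{\log k},\qquad(m-k)\log k\le(1-\delta)k\log\frac nk .
\end{equation}
We construct a null vector that violates Lemma \ref{lem:nec}. Let $\bA=\sqrt m\,\bG$, with columns $\bm a_j$, and set $\gamma=\delta/4$ and $\tau=k^{-1-\gamma}$. Reserve $k$ disjoint groups of $q=\lfloor n/(2k)\rfloor\ge n/(4k)$ indexes, and let $J$ be the set of remaining indexes, so that $|J|\ge n/2$.

\emph{Step 1: A sparse vector that is almost null.} Draw a vector $\bx$, independently of $\bA$, with one nonzero entry in each group. The positions are uniform in the groups, the values are uniform in the annulus $1\le|z|\le2$, and all are independent. Let $\bu=\bx/\|\bx\|_2$ and
\[
Z=\PP\{\|\bA\bu\|_2^2\le\tau m\mid\bA\}.
\]
We show by the second moment method that $\PP\{Z>0\}\to1$. The variable $\|\bA\bu\|_2^2$ is Gamma of shape $m$, so
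\[
p:=\EE Z\ge e^{-\tau m}(\tau m)^m/m!\ge(\tau/e)^m .
\]
Let $\bx',\bu'$ be an independent copy of $\bx,\bu$, and let $w=1-|\bu^\star\bu'|^2$. Given $\bu$ and $\bu'$, we have $\bA\bu'=(\bu^\star\bu')\bA\bu+\sqrt w\,\bz$, with $\bz$ standard and independent of $\bA\bu$. Among balls of equal radius, the centered one has the largest Gaussian measure. The conditional probability of $\|\bA\bu'\|_2^2\le\tau m$ given $\bA\bu$ is therefore at most $\PP\{\|\bz\|_2^2\le\tau m/w\}$. This is at most $w^{-m}p$, by a change of variable in the Gamma integral. Hence
\begin{equation}\label{eq:second}
\EE Z^2/p^2\le\EE\min\{p^{-1},w^{-m}\}.
\end{equation}
We split this expectation according to the number $\nu$ of common positions of $\bx$ and $\bx'$, which is binomial with parameters $k$ and $1/q$.

Suppose first that $\nu\le(1-\gamma)k$. By the Cauchy--Schwarz inequality, $w$ is at least the squared norm of the part of $\bu$ outside the common positions. Thus $1/w\le1+4\nu/(k-\nu)\le e^{4\nu/(\gamma k)}$. The contribution to \eqref{eq:second} is at most
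\[
\EE\,e^{4m\nu/(\gamma k)}\le\exp\Big(\frac kq\,e^{4m/(\gamma k)}\Big)=1+o(1),
\]
because \eqref{eq:regime} gives $k/q\le4n^{-\delta/3}$ and $e^{4m/(\gamma k)}\le n^{4/(\gamma\log k)}$.

The event $\nu>(1-\gamma)k$ has probability at most $2^kq^{-(1-\gamma)k}$. On it we use
\[
\min\{p^{-1},w^{-m}\}\le e^m\max\{\tau,w\}^{-m}\le e^m\tau^{-(m-k+2)}w^{-(k-2)} .
\]
Condition on $\bx$ and on the positions of $\bx'$. The values of $\bx'$ have density $(3\pi)^{-k}$ on a subset of the ball of radius $2\sqrt k$ in $\CC^k$, and this ball has volume at most $(4\pi e)^k$. So the law of $\bu'$ is at most $4^k$ times the uniform law on the unit sphere of $\CC^k$. Under the uniform law, $w$ is bounded below by $1-|\bv^\star\bu'|^2$ for a fixed unit vector $\bv\in\CC^k$, and this variable has density $(k-1)y^{k-2}$ on $[0,1]$. The conditional mean of $w^{-(k-2)}$ is therefore at most $4^kk$. The contribution to \eqref{eq:second} is at most
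\[
8^kk\,e^mq^{-(1-\gamma)k}\tau^{-(m-k+2)}\le\exp\Big[(1+\gamma)(m-k)\log k-(1-\gamma)k\log\frac nk+O(m)\Big].
\]
By \eqref{eq:regime}, $m=o(k\log(n/k))$ and the exponent is at most $-(\delta/2-o(1))k\log(n/k)$.

We conclude that $\PP\{Z>0\}\ge p^2/\EE Z^2\to1$. When $Z>0$, there is a vector $\bu$ with support $\cS$ disjoint from $J$, such that
\begin{equation}\label{eq:u}
|\cS|=k,\qquad\|\bu\|_1\ge\sqrt k/2,\qquad\|\bA\bu\|_2^2\le\tau m\le k^{-\gamma}\log n .
\end{equation}

\emph{Step 2: Correction to a null vector.} We need the quotient property of Gaussian matrices \cite{Wo}, which has a short proof in our regime. The unit sphere of $\CC^m$ has a $1/n$-net with at most $(3n)^{2m}$ points. For each point $\bv$ in the net,
\[
\PP\Big\{\max_{j\in J}|\bm a_j^\star\bv|^2\le\tfrac14\log n\Big\}\le(1-n^{-1/4})^{n/2}\le e^{-n^{3/4}/2}.
\]
Since $m\le\sqrt n\log n$, the union of these events has probability $o(1)$. Also, $\max_j\|\bm a_j\|_2\le n$ with probability at least $1-m/n$. Hence, with probability tending to one, $\max_{j\in J}|\bm a_j^\star\bv|\ge\frac13\sqrt{\log n}$ for all unit vectors $\bv$. By duality and \eqref{eq:u}, there is $\by$ supported in $J$, with $\bA\by=\bA\bu$ and
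\[
\|\by\|_1\le3\|\bA\bu\|_2/\sqrt{\log n}\le3k^{-\gamma/2}<1/2 .
\]
The null vector $\bh=\bu-\by$ satisfies $\|\bh_\cS\|_1>\sqrt k\,\|\bh_{\cS^c}\|_1$. By Lemma \ref{lem:nec}, $\bG$ does not recover $\cX(k,k)$. \qed

\subsection{Proof of Corollary \ref{cor:1}}\label{sect:pf4}
Theorem \ref{thm:2}(i) gives $\mo\le(1+o(1))m_c$. Put $a=\log n/\log k$.

If $n\le k^2$, then $a\le2-k/n+o(1)$. Indeed, $a=1+o(1)$ when $n\le k\log k$, and otherwise $k/n=o(1)$ and $a\le2$. Thus $m_c=(1+o(1))(2k-k^2/n)$, which matches \eqref{eq:low1}.

If $n>k^2$, then $m_c=ak$. We have $\mo\ge(2-o(1))k$ by \eqref{eq:low1}, and $\mo\ge(\frac12-o(1))(a-1)k$ by \eqref{eq:low2} with $r=k$ and $\eta=1/\log k$. Averaging these bounds with weights $1/5$ and $4/5$ gives $\mo\ge(\frac25-o(1))ak$. \qed

\subsection{Proof of Theorem \ref{thm:3}}\label{sect:pf5}
Let $\lambda=\log(er)$. For the lower bound, take $\eta=1/2$ in \eqref{eq:low2}. Since $2\log(1+2\sqrt r)\le3\lambda$ and $k/3\le\lfloor k/2\rfloor\le m$, we get $4m\lambda\ge(k/6)\log(n/k)$. Together with $m\ge k$, this gives $25m\ge m_r$.

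The upper bound on $\mo$ follows from the statement on Gaussian matrices if $C_0m_r\le n$, and from the choice $\bG=\bI$ otherwise. So let $\bG$ be Gaussian, with $C_0m_r\le m\le n$, and put $L=k\log(en/k)$. Then
\begin{equation}\label{eq:kL}
k\le m/C_0,\qquad L\le\lambda m/C_0 .
\end{equation}
We apply Lemma \ref{lem:suf} with $b=k$ and $t=2k$. There are at most $e^{3L}$ pairs $(T,B)$. Write $s_1\ge s_2\ge\cdots$ for singular values in decreasing order, continued by zeros, and let $\ell_0=\lceil\lambda\rceil$. Note that $\ell_0\le r\le k$.

Fix $T$ and $B$. Since $m-t\ge m/2$, Lemma \ref{lem:small} with $u=e^{-8L/(m\ell)}/36$ shows that
\begin{equation}\label{eq:s1}
s_\ell(\bG_T^\dagger)^2\le36\,e^{8L/(m\ell)},
\end{equation}
except with probability at most $e^{-4L}$. Let the columns of $\bO$ be an orthonormal basis of the range of $\bG_T$, chosen as a function of $\bG_T$. Then $\bm\Gamma=\sqrt m\,\bO^\star\bG_B$ is a standard $2k\times k$ matrix, and $\bG_T^\dagger\bG_B=m^{-1/2}\bG_T^\dagger\bO\bm\Gamma$. The function $(\ell^{-1}\sum_{j\le\ell}s_j(\bm\Gamma)^2)^{1/2}$ is $\ell^{-1/2}$-Lipschitz and lies between $s_\ell(\bm\Gamma)$ and $\|\bm\Gamma\|$. By \eqref{eq:gauss},
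\begin{equation}\label{eq:s2}
s_\ell(\bm\Gamma)\le4\sqrt k+2\sqrt{L/\ell},
\end{equation}
except with probability at most $e^{-4L}$.

With probability at least $1-4e^{-L}$, the bounds \eqref{eq:s1} and \eqref{eq:s2} hold for all $(T,B)$ and for $\ell\in\{1,\ell_0\}$. On this event, \eqref{eq:kL} and the inequality $s_{2\ell-1}(\bM_1\bM_2)\le s_\ell(\bM_1)s_\ell(\bM_2)$ give
\begin{equation}\label{eq:sv}
\begin{aligned}
s_1(\bG_T^\dagger)^2&\le49\,r^{1/4},&s_{\ell_0}(\bG_T^\dagger)^2&\le49,\\
s_1(\bG_T^\dagger\bG_B)^2&\le42^2\lambda r^{1/4}/C_0,\qquad&s_{2\ell_0-1}(\bG_T^\dagger\bG_B)^2&\le42^2/C_0 .
\end{aligned}
\end{equation}
The few large singular values do no harm, because an admissible $\bU$ has squared norm at most $k/r$ along each singular direction. Precisely, the singular value decomposition of any $\bM$ with $t$ rows gives
\[
\|\bM^\star\bU\|_F^2\le k\Big[s_j(\bM)^2+\frac{j-1}{r}\,s_1(\bM)^2\Big],\qquad j\ge1 .
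\]
Using \eqref{eq:sv} and $\ell_0-1\le\lambda\le\lambda^2\le3r^{3/4}$, we obtain
\[
\|(\bG_T^\dagger\bG_B)^\star\bU\|_F^2\le\frac{7\cdot42^2}{C_0}\,k\le\frac k4,\qquad\|(\bG_T^\dagger)^\star\bU\|_F^2\le196\,k .
\]
So Lemma \ref{lem:suf} applies with $\theta=1/2$ and $\kappa\le14\sqrt k$, and $\bG$ recovers $\cX(k,r)$.

For noisy data, $\bX$ is feasible, so $\bH=\bX^\ep-\bX$ satisfies $\|\bX+\bH\|_{1,2}\le\|\bX\|_{1,2}$ and $\|\bG\bH\|_F\le2\ep$. The first bound in \eqref{eq:noise} follows from \eqref{eq:suf1}. The second follows from the first, \eqref{eq:suf2} and \eqref{eq:sv}, since $\lambda=O(r^{1/4})$. \qed

\section{Summary}\label{sect:sum}
We showed that orthogonality of the rows of the unknown gives the convex MMV method an advantage that holds for all supports and all strengths of the scatterers. For complex Gaussian matrices and $k\to\infty$, uniform recovery has the sharp threshold $\max\{2k-k^2/n,\ k\log n/\log k\}$. For the classes $\cX(k,r)$ with $k\ge2$, which range from arbitrary to orthogonal rows, the optimal number of measurements is of order $k+k\log(n/k)/\log(er)$.

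The Gaussian threshold is asymptotically optimal among all sensing matrices when $n\le k^2$. For larger $n$, we determined the optimum over all matrices only within a factor $5/2+o(1)$, and the best constant remains open.

\end{document}
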